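# On the Equilibration Time of Simulated Annealing for the Multidimensional Assignment Problem with Normal Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Random instances of the Multidimensional Assignment Problem (MAP) have very many local minima, and experiments suggest that these hamper simulated annealing. We determine when they force annealing out of equilibrium. The costs are iid standard normal, the dimension $d$ and the exchange size are fixed, and the number $n$ of elements per dimension tends to infinity.

For $d\ge6$ and every $b<2$, annealing from a random start reaches cost $-(b+o(1))n\sqrt{\log n}$ in polynomial time, and stays within $o(1)$ of the Gibbs measure in total variation. This holds although almost all local minima have $b\le\sqrt2+o(1)$, and although worst-case mixing takes stretched exponential time for $\sqrt2<b<2$.

For $d\ge7$ the value $b=2$ is sharp, and we find the exact slowdown just beyond it. If $4<b^2<8(d-1)/(d+3)$, the shortest cooling schedule that stays in equilibrium has $\exp(n^{(b^2-4)/(4(d-2))+o(1)})$ steps. The transition occurs where the Gibbs probability of the set of local minima jumps from $0$ to $1$.

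**Keywords:** Multidimensional Assignment Problem, Random Costs, Simulated Annealing, Local Minima, Gibbs Measure.

## 1 Introduction

An instance of the axial MAP assigns a cost $c_u$ to every tuple $u\in\{1,\dots,n\}^d$. A feasible solution is a set $\sigma$ of $n$ tuples that uses each element of each dimension once. There are $N=(n!)^{d-1}$ solutions, and the problem is

$$\min_\sigma H(\sigma),\qquad H(\sigma)=\sum_{u\in\sigma}c_u .$$

The MAP arises in data association and tracking, and is NP-hard for $d\ge3$. Many heuristics for it search the $p$-exchange neighborhood $\mathcal N_p(\sigma)$, obtained by permuting at most $p$ elements within one dimension.

Grundel, Krokhmal, Oliveira and Pardalos (2007) bounded the expected number of local minima for normal costs. Their aim was to understand how local minima affect heuristics such as simulated annealing (Kirkpatrick et al., 1983), and they studied that question experimentally. Here we study it analytically, in the same model.

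Write $\ell=\sqrt{\log n}$, and say that a solution has *level* $b$ if its cost is $-(b+o(1))n\ell$. Two levels matter.

* For $d\ge4$, almost all local minima have level at most $\sqrt2$. Just past this level, deep local minima are as numerous as all solutions of the same cost, to leading exponential order (Theorem 1).
* For $d\ge7$, the Gibbs probability of being a local minimum changes from $o(1)$ to $1-o(1)$ at level $2$ (Theorem 2).

Our main result, Theorem 3, shows that the second level governs annealing. For $d\ge6$, a schedule of polynomial length stays in equilibrium up to any level below $2$. For $d\ge7$ and levels in an explicit interval above $2$, we prove stretched exponential upper and lower bounds with the same exponent.

The reason for the constant $2$ is the following. At inverse temperature $\beta=b\ell$, most tuples of a typical solution cost about $-\beta$, but about $n^{1-b^2/8}$ of them cost more than $-\beta/2$. An unused tuple costs less than $-\beta/2$ with probability about $n^{-b^2/8}$. When $b<2$ the product of these numbers is large, so the expensive tuples can be rearranged among themselves in many ways. We show that a long enough rearrangement can also absorb any prescribed tuple. This allows the whole solution to relax.

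We know of no earlier rigorous determination of the equilibration time of annealing for a random MAP of fixed dimension. Martin, Mézard and Rivoire (2005) predicted a frozen phase for nonnegative costs by the cavity method. Villani and Yang (2026) prove an isolation property for hypergraph matchings. Manthey and van Rhijn (2022) give evidence that annealing is slow for the random traveling salesman problem.

The closest positive results concern spin glasses. Huang, Mohanty, Rajaraman and Wu (2024) showed that annealing samples spherical models at temperatures where worst-case mixing is slow. Du, Huang, Mohanty and Rajaraman (2026) reached criticality in the Sherrington–Kirkpatrick model. Our reduction to a flow problem is a form of the weak action principle of He et al. (2026). The main new ingredient is the construction of the flow.

Section 2 defines the algorithm and the planted model. Section 3 describes the local minima at each level. Section 4 determines the annealing time, and Section 5 states what remains open.

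## 2 Simulated annealing and Gibbs measures in a random MAP

Throughout, $d\ge4$ and $p\ge2$ are fixed, the costs are iid $N(0,1)$, and $n\to\infty$. Constants may depend on all fixed parameters. We write "whp" for "with probability $1-o(1)$", $\Phi$ for the standard normal c.d.f., and $(n)_j=n!/(n-j)!$. The event

$$\mathcal E=\{\max_u|c_u|\le 2\sqrt d\,\ell\}$$

holds whp.

The distance between solutions $\sigma,\tau$ is $|\sigma\setminus\tau|$. The number of solutions at distance $j$ from a given one is at most

$$\binom nj(j!)^{d-1}\le(nj^{d-2})^j, \tag{1}$$

and at most $n^{dk}$ solutions lie within distance $k$.

The Gibbs measure is $\pi_\beta(\sigma)\propto e^{-\beta H(\sigma)}$, and $\langle\cdot\rangle$ denotes its averages. The Metropolis kernel $P_\beta$ stays at $\sigma$ with probability $1/2$. Otherwise it draws $\tau$ uniformly from $\mathcal N_p(\sigma)$ and moves there with probability $\min\{1,e^{-\beta(H(\tau)-H(\sigma))}\}$. It is reversible for $\pi_\beta$ and has spectrum in $[0,1]$.

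A *schedule* is a deterministic sequence $0=\beta_0\le\beta_1\le\dots\le\beta_t$, one for each $n$. Annealing starts at a uniform solution $X_0$ and uses $P_{\beta_s}$ at step $s$. Let $\lambda_s$ be the law of $X_s$ given the costs. The schedule *stays in equilibrium* if

$$\max_{s\le t}\|\lambda_s-\pi_{\beta_s}\|_{TV}\to0\quad\text{in probability.}$$

We compute Gibbs probabilities by planting, as in Achlioptas and Coja-Oghlan (2008). Let $w\ge0$ satisfy $\mathbb E\,w(c)=1$ for standard normal $c$. Under the *planted law*, $\sigma$ is uniform and the costs are independent given $\sigma$. Costs in $\sigma$ have density $w$ relative to $N(0,1)$, and all other costs are standard normal.

**Proposition 1** *Suppose $m=\mathbb E\,w(c)^2=o(n^{d-2})$, and let $W=N^{-1}\sum_\sigma\prod_{u\in\sigma}w(c_u)$. Then $\mathbb E(W-1)^2\to0$. The planted law is within $o(1)$ in total variation of the law obtained by drawing iid costs, and then drawing $\sigma$ with probability proportional to $\prod_{u\in\sigma}w(c_u)$.*

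**Proof:** For independent uniform solutions $\sigma,\tau$, the inequality $(n)_j\ge(n/e)^j$ gives

$$\mathbb EW^2=\mathbb E\,m^{|\sigma\cap\tau|}=\sum_j\binom nj\frac{(m-1)^j}{(n)_j^{\,d-1}}\le\exp\big(m(e/n)^{d-2}\big)\to1 .$$

Also $\mathbb EW=1$, and $W$ is the density of the planted law relative to the other law. □

For the Gibbs measure we take

$$w(x)=e^{-\beta x-\beta^2/2},\qquad m=e^{\beta^2}, \tag{2}$$

and write $W_\beta$ for $W$ and $\mathbb E_\beta$ for planted expectation. The planted costs are $N(-\beta,1)$. If $b^2<d-2$, Proposition 1 applies uniformly for $\beta\le b\ell$. In particular, a sample from $\pi_\beta$ then has cost $-n\beta+o(n)$ whp.

## 3 Number and Gibbs probability of local minima at a given level

For $\beta,\eta>0$, call $\sigma$ a *$(\beta,K,\eta)$-trap* if

$$\sum_{\tau:\ |\sigma\setminus\tau|=j}e^{-\beta\Delta(\tau)}\le n^{-\eta j}\quad(1\le j\le2K),\qquad\text{where }\Delta(\tau)=H(\tau)-H(\sigma). \tag{3}$$

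A trap is strictly cheaper than every other solution within distance $2K$. It is therefore a $p$-exchange local minimum when $2K\ge p$.

**Proposition 2** *Fix $\eta>0$, and let $K\ge p$ and $n$ be large. Assume $\mathcal E$. Start at a $(\beta,K,\eta)$-trap $\sigma$ and make $t$ steps at nondecreasing inverse temperatures in $[\beta,\beta+2]$. The probability of ever being at distance at least $K$ from $\sigma$ is at most $t\,n^{-\eta K/2}$.*

**Proof:** Within distance $2K$ we have $0\le\Delta\le D:=8\sqrt d\,K\ell$. On this ball the function

$$h_\gamma(\tau)=e^{(\gamma-\beta)D-\gamma\Delta(\tau)}$$

is nondecreasing in $\gamma$. As a measure on all solutions, $h_\gamma$ is invariant for $P_\gamma$.

Let $\gamma_s$ be the inverse temperature at step $s$. By induction, the probability of being at $\tau$ at step $s$, having been at distance less than $K$ at all earlier steps, is at most $h_{\gamma_s}(\tau)$. The first exit lands at a distance in $[K,2K]$. By (3), the probability that it occurs at step $s$ is at most $2e^{2D}n^{-\eta K}\le n^{-\eta K/2}$. □

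**Theorem 1** *Let $\beta=b\ell$ with $2<b^2<2(d-2)$, and let $K=\lceil n^\delta\rceil$ with $0<\delta<(b^2-2)/(2(d-2))$. There is $\eta>0$ such that whp the number of solutions of cost at most $-n\beta$, and the number of $(\beta,K,\eta)$-traps among them, are both*

$$N\,n^{-(b^2/2+o(1))n}.$$

**Proof:** The upper bound follows from $\mathbb P[H(\sigma)\le-n\beta]\le e^{-n\beta^2/2}$ and Markov's inequality.

For the lower bound, let $B=[-\beta-1,-\beta)$ and $q=\mathbb P[c\in B]=n^{-b^2/2+o(1)}$. Proposition 1 applies to $w=\mathbf 1_B/q$. Hence whp $(1+o(1))Nq^n$ solutions have all their costs in $B$.

Under this planted law, a solution at distance $j$ satisfies $\mathbb E\,e^{-\beta\Delta}\le e^{-j\beta^2/2}$. Since $1+(d-2)\delta<b^2/2$, the bound (1) shows that the sum in (3) has mean at most $n^{-2\eta j}$, for some $\eta>0$. By Markov's inequality the planted solution is a trap whp. By Proposition 1, whp all but a vanishing fraction of the solutions with costs in $B$ are traps. □

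**Remark 1.1** Fix $b'>\sqrt2$ and apply the theorem with $b$ slightly above $\sqrt2$. The resulting traps far outnumber all solutions of cost at most $-b'n\ell$. Thus whp almost all $p$-exchange local minima cost more than $-b'n\ell$.

**Remark 1.2** The number of traps exceeds $n^{2dK}$, so two of them are more than $2K$ apart. By Proposition 2, the worst-case mixing time of $P_\beta$ is whp at least $\exp(n^\delta)$.

Theorem 1 only counts up to factors $n^{o(n)}$. The actual probability of meeting a local minimum has a different threshold. Put

$$\delta_b=\frac{b^2-4}{4(d-2)} .$$

**Theorem 2** *Let $0<b<\sqrt{d-2}$ and $\beta=(b+o(1))\ell$, and draw $\sigma$ from $\pi_\beta$.*

*(i) If $b<2$, then whp $\sigma$ is not a 2-exchange local minimum.*

*(ii) If $b>2$ and $0<\delta<\delta_b$, there is $\eta>0$ such that whp $\sigma$ is a $(\beta,\lceil n^\delta\rceil,\eta)$-trap.*

**Proof:** We may work under the planted law (2).

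(i) Whp $n^{1-b^2/8+o(1)}$ tuples of $\sigma$ cost at least $-\beta/2$. Exchanging the first coordinates of two of them creates two new tuples, and different pairs create different tuples. Both new costs are below $-\beta/2$ with probability $n^{-b^2/4+o(1)}$. The conditional probability that no such exchange improves $\sigma$ is therefore at most $\exp(-n^{2-b^2/2+o(1)})$.

(ii) At distance $j$ we have $\Delta\sim N(j\beta,2j)$, so $\mathbb E_\beta e^{-\beta\Delta/2}=e^{-j\beta^2/4}$. Since $1+(d-2)\delta<b^2/4$, the bound (1) and Markov's inequality give (3) whp with $\beta/2$ in place of $\beta$. Every term of these sums is at most $1$, so squaring the terms gives (3). □

The computation in (ii) is the Bhattacharyya bound familiar from planted matching (Ding et al., 2023).

## 4 Annealing time in a random MAP with normally distributed costs

The *staged schedule* with parameters $b$ and $L$ raises $\beta$ from $0$ to $b\ell$ in $n^3$ equal increments, and makes $L$ steps after each increment.

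**Theorem 3** *Consider an MAP with iid standard normal costs and fixed $d\ge4$, and annealing with $p$-exchanges for fixed $p\ge2$. Let $b>0$ satisfy*

$$b^2<\min\Big\{d-2,\ \frac{8(d-1)}{d+3}\Big\}. \tag{4}$$

*(i) If $b<2$, there is $C$ such that the staged schedule stays in equilibrium whenever $L\ge n^C$.*

*(ii) If $b\ge2$ and $\delta>\delta_b$, the staged schedule stays in equilibrium whenever $L\ge\exp(n^\delta)$.*

*In both cases the final cost is $-(b+o(1))n\ell$ whp.*

*(iii) If $b>2$ and $0<\delta<\delta_b$, no schedule that ends at $b\ell$ after at most $\exp(n^\delta)$ steps stays in equilibrium. This part needs only $b^2<d-2$ in place of (4).*

The right side of (4) equals $2,3,4$ for $d=4,5,6$. For $d\ge7$ it equals $8(d-1)/(d+3)>4$.

### 4.1 The lower bound

Suppose that a schedule as in (iii) stays in equilibrium. By Proposition 1, at every deterministic time $s=s(n)$,

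$$H(X_s)=-n\beta_s+o(n)\quad\text{whp}. \tag{5}$$

On $\mathcal E$, one step changes the cost by $O(\ell)$. Applying (5) on both sides of the largest increment shows that $\max_s(\beta_{s+1}-\beta_s)\to0$. Hence some time $s$ has $\beta_s=b\ell-1+o(1)$.

By Theorem 2(ii), $X_s$ is whp a $(\beta_s,K,\eta)$-trap with $K=\lceil n^\delta\rceil$. By Proposition 2, the final state $X_t$ is whp within distance $K$ of $X_s$. Their costs then differ by $O(K\ell)=o(n)$, since $\delta<1/4$. By (5) they differ by $n+o(n)$. This contradiction proves (iii).

### 4.2 Reduction of the upper bounds to a flow

By Remark 1.2, part (i) cannot follow from a spectral gap. However, a small change of $\beta$ perturbs $\pi_\beta$ in only one direction, that of the function $H$. It suffices to relax this perturbation. This is the weak action principle of He et al. (2026), which builds on Guo, Tao and Chen (2025). We prove the version needed here.

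A *flow of range $k$* is a real function $F(\sigma,\tau)$, depending on $\beta$ and the costs, that vanishes when $|\sigma\setminus\tau|>k$. Its outflow, inflow and residual are

$$U(\sigma)=\sum_\tau F(\sigma,\tau),\qquad V(\sigma)=\sum_\tau\frac{\pi_\beta(\tau)}{\pi_\beta(\sigma)}F(\tau,\sigma),\qquad R=H+n\beta-U+V .$$

For every function $g$,

$$\langle g\,(U-V)\rangle=\sum_{\sigma,\tau}\pi_\beta(\sigma)F(\sigma,\tau)\big(g(\sigma)-g(\tau)\big). \tag{6}$$

In particular $\langle U-V\rangle=0$.

**Proposition 3** *Let $k=k(n)\ge2$ and $\varepsilon>0$. Suppose that, uniformly for $0\le\beta\le b\ell$, there are flows of range $k$ with $|F|\le n^{O(k)}$ on $\mathcal E$ and $\mathbb E_\beta|R|\le n^{-\varepsilon}$. Then there is $C$ such that the staged schedule stays in equilibrium whenever $L\ge n^{Ck}$.*

**Proof:** We first show that on $\mathcal E$,

$$\big\langle|P_\beta^L(U-V)|\big\rangle\le n^{O(k)}L^{-1/2}. \tag{7}$$

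By reversibility, the left side equals (6) for $g=P_\beta^Lf$ with some $|f|\le1$.

We use canonical paths (Jerrum and Sinclair, 1989). Join each pair $\sigma,\tau$ at distance at most $k$ by a simple path of 2-exchanges that leave $\sigma\cap\tau$ untouched. Each step $(\rho,\rho')$ of this path is within distance $k$ of both ends. Thus a given step is used by at most $n^{2dk}$ pairs, and $\pi_\beta(\sigma)\le n^{O(k)}\pi_\beta(\rho)P_\beta(\rho,\rho')$. It follows that (6) is at most

$$n^{O(k)}\sum_{\rho,\rho'}\pi_\beta(\rho)P_\beta(\rho,\rho')|g(\rho)-g(\rho')|\le n^{O(k)}\big(2\langle g\,(I-P_\beta)g\rangle\big)^{1/2}.$$

Since $z^{2L}(1-z)\le1/(2L)$ on $[0,1]$, this proves (7).

Next we transfer the residual bound from the planted law. Differentiation gives

$$W_\beta'=-W_\beta\langle H+n\beta\rangle=-W_\beta\langle R\rangle .$$

Also $\mathbb E[W_\beta\langle|R|\rangle]=\mathbb E_\beta|R|\le n^{-\varepsilon}$. Since $W_0=1$, we get $\mathbb E\sup_{\beta\le b\ell}|W_\beta-1|\le b\ell n^{-\varepsilon}$. So whp $W_\beta\ge1/2$ for all $\beta\le b\ell$. With $h=b\ell/n^3$, Markov's inequality now gives

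$$h\sum_{j=1}^{n^3}\langle|R|\rangle\big|_{\beta=jh}\to0\quad\text{in probability}. \tag{8}$$

Let $a_j$ be the $\ell^1$ distance between $\pi_{jh}$ and the law after stage $j$, so that $a_0=0$. On $\mathcal E$, for $\beta=jh$,

$$\frac{\pi_{\beta-h}}{\pi_\beta}=1+h\big(H-\langle H\rangle\big)+O(h^2n^2\ell^2),\qquad H-\langle H\rangle=U-V+R-\langle R\rangle .$$

Reversibility, contraction in $L^1$ and (7) yield

$$a_j\le a_{j-1}+h\,n^{O(k)}L^{-1/2}+2h\langle|R|\rangle+O(h^2n^2\ell^2).$$

Summing and using (8) shows that $\max_ja_j\to0$ in probability, if $C$ is large. During stage $j$ the distance is at most $a_{j-1}+O(hn\ell)$. □

### 4.3 Exchange templates

Assume (4), and put $\nu=b^2/8$ and $\mu=1-\nu$. If $b<2$, let $\delta=0$ and let $k$ be a large constant, chosen last. If $b\ge2$, let $\delta$ be slightly larger than $\delta_b=(\nu-\mu)/(d-2)$, and let $k=\lceil n^\delta\rceil$. We claim that

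$$d-8\nu>2,\qquad(d-1)\mu>4\nu,\qquad d\mu-\nu>2+2\delta,\qquad\delta<\mu. \tag{9}$$

The first two inequalities restate (4). If $b<2$, the last is clear, and the third follows from $\nu<1/2$ when $d\ge5$ and from $\nu<1/4$ when $d=4$. If $b\ge2$, then $d\ge7$ and $\nu<(d-1)/(d+3)$, whence

$$d\mu-\nu-2>\frac{d-5}{d+3},\qquad\delta_b<\frac{d-5}{(d+3)(d-2)},\qquad\mu>\frac4{d+3}.$$

This proves (9) for $\delta$ close to $\delta_b$. The constants

$$\varepsilon_0=(d-\tfrac32)\mu-\nu,\qquad\varepsilon_1=\mu+(d-2)\delta-\nu$$

are positive. Fix an integer $j_0\ge2$ with $\varepsilon_0j_0\ge18d^2+10$. All estimates below are uniform in $0\le\beta\le b\ell$.

Let $O$ and $O'$ be disjoint sets of $k$ nodes, with a root $r\in O$. A *template* consists of $d$ perfect matchings between $O$ and $O'$, colored $1,\dots,d$. Write $\partial J$ for the set of neighbors of $J$. A template is *good* if

* it has no cycle of length at most $2j_0$, double edges included;
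* every $J$ contained in one side, with $|J|\le\gamma k$, satisfies $|\partial J|\ge(d-\frac32)|J|$.

Here $\gamma>0$ is a small constant depending on $d$.

For a uniform template, with $s=\lfloor(d-\frac32)j\rfloor$, the second property fails at size $j$ with probability at most

$$2\binom kj\binom ks(s/k)^{dj}\le\big(C_d\sqrt{j/k}\big)^j .$$

For small $\gamma$, the sum over $j\le\gamma k$ tends to $0$ as $k\to\infty$. A uniform template is a random lift of the graph with two vertices and $d$ parallel edges. Its numbers of cycles of lengths $2,4,\dots,2j_0$ converge jointly to independent Poisson variables (Greenhill et al., 2010, Section 5). Hence, for all large $k$, a fraction at least $c_0>0$ of the templates are good, where $c_0$ does not depend on $k$.

In a good template, give *type $B$* to the nodes at distance $1$ or $2$ from $r$. Give *type $A$* to all remaining nodes except $r$. Thus $O'$ has $d$ nodes of type $B$, and $O$ has $d(d-1)$. Each side has at most $d^2$ nodes that are not of type $A$.

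The two types correspond to the disjoint cost intervals

$$A=[-\beta/2,\infty),\qquad B=[-\beta-1,-\beta).$$

Their probabilities under $N(-\beta,1)$ are $p_A=\Phi(-\beta/2)\ge n^{-\nu-o(1)}$ and $p_B>1/3$. With $w$ as in (2), attach to each node $v$ a function $w_v$ and two exponents:

| Node $v$ | $w_v(x)$ | $\mathbb E\,w_v(c)$ | $\theta(v)$ | $s(v)$ |
|---|---|---|---|---|
| type $A$ | $w(x)\mathbf 1_A(x)/p_A$ | $1$ | $\nu$ | $\mu$ |
| type $B$ | $w(x)\mathbf 1_B(x)/p_B$ | $1$ | $4\nu$ | $1$ |
| root | $(x+\beta)w(x)$ | $0$ | $8\nu$ | $0$ |

For standard normal $c$ we have

$$\mathbb E\,w_v(c)^2\le n^{\theta(v)+o(1)}. \tag{10}$$

Indeed, $w\le1$ on $A$, $w\le e^{\beta^2/2+\beta}$ on $B$, and $\mathbb E\,w_r(c)^2=(1+\beta^2)e^{\beta^2}$.

A *placement* in $\sigma$ consists of a good template and an injection $\iota$ from one of its sides, the *base*, into $\sigma$. Base nodes of types $A$ and $B$ must receive tuples with costs in $A$ and $B$, respectively. There are two kinds:

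* a *forward placement at $u\in\sigma$* has base $O$ and $\iota(r)=u$;
* a *backward placement* has base $O'$.

The other side is the *top*. Extend $\iota$ to a top node $v$ by copying, for each color $q$, the $q$-th coordinate from the tuple at the color-$q$ neighbor of $v$. The top tuples are distinct and lie outside $\sigma$. Replacing the base tuples by the top tuples gives a solution at distance $k$. The *weight* of the placement is

$$Y=\prod_{v\in\text{top}}w_v(c_{\iota(v)}).$$

Let $\bar Y_u$ be the average weight of the forward placements at $u$, and $\bar Y$ the average weight of the backward placements. An empty average is $0$.

### 4.4 Concentration of the average weights

Let $n_A$ and $n_B$ count the tuples of $\sigma$ with costs in $A$ and $B$. Let $\mathcal R$ be the event that they are within a factor $2$ of $np_A$ and $np_B$. By Chernoff's inequality, $\mathcal R$ has planted probability at least $1-\exp(-n^{\mu-o(1)})$. On $\mathcal R$ we have $n_A\ge n^{\mu-o(1)}$ and $n_B\ge n/6$, and both exceed $4k$.

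**Proposition 4** *Under the planted law, condition on $\sigma$ and its costs, and assume $\mathcal R$. There is $\varepsilon>0$ such that*

$$\mathbb E(\bar Y_u-1)^2\le n^{-2-\varepsilon}\quad(u\in\sigma),\qquad\mathbb E\,\bar Y^2\le n^{-2-\varepsilon}.$$

**Proof:** Draw two independent uniform placements $(\Gamma_1,\iota_1)$ and $(\Gamma_2,\iota_2)$ of the kind considered, with weights $Y_1,Y_2$. Every good template admits the same number of injections, so $\Gamma_1,\Gamma_2$ are uniform good templates.

Let $J_i$ be the set of top nodes of placement $i$ whose tuples are also top tuples of the other placement. Put $m(J)=\prod_{v\in J}\mathbb E\,w_v(c)^2$. The costs outside $\sigma$ are independent standard normals. Applying Cauchy–Schwarz to each shared cost gives, for fixed placements,

$$|\mathbb E\,Y_1Y_2|\le\sqrt{m(J_1)m(J_2)}\le\tfrac12\big(m(J_1)+m(J_2)\big).$$

In the forward case, $\mathbb E\,Y_1Y_2=1$ if $J_1=\emptyset$. In the backward case, $\mathbb E\,Y_1Y_2=0$ unless $r$ lies in both $J_1$ and $J_2$. By symmetry it suffices to bound, for each $\Gamma_1$,

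$$\sum_Jm(J)Q(J),\qquad Q(J)=\mathbb P[J\subseteq J_1\mid\Gamma_1]. \tag{11}$$

Here $J$ ranges over nonempty sets of top nodes, and must contain $r$ in the backward case.

*Large sets.* Let $j=|J|>\gamma k$, and fix $\iota_1$. If $J\subseteq J_1$, the set $S$ of base tuples of the second placement contains $\iota_1(\partial J)$. Since $|\partial J|\ge j$, this prescribes at least $j-d^2$ tuples at nodes of type $A$. It has probability at most $(2k/n_A)^{j-d^2}$.

Given $S$, the second placement is uniform on a subset of the pairs consisting of an arbitrary template and a bijection from the base to $S$. This subset has relative size at least $c_0k^{-d^2}$. For a uniform unrestricted pair, the top tuples form a uniform solution of the subproblem on the elements of $S$. Such a solution contains $j$ given tuples with probability at most $(k)_j^{1-d}\le(e/k)^{(d-1)j}$. Therefore

$$Q(J)\le c_0^{-1}n^{d^2}\big(2e^{d-1}k^{2-d}/n_A\big)^j .$$

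By (10), $m(J)\le n^{8d^2+(\nu+o(1))j}$. There are at most $2^k$ sets, so the large sets contribute at most

$$n^{9d^2-(\varepsilon_1-o(1))\gamma k}\le n^{-3}$$

to (11). When $k$ is constant, we choose it with $\varepsilon_1\gamma k\ge9d^2+4$.

*Small sets.* Call a set $T$ of top nodes *connected* if $T\cup\partial T$ is connected in $\Gamma_1$. Define

$$\omega(T)=\sum_{v\in\partial T}s(v)-\sum_{v\in T}\theta(v).$$

Let $\chi(T)=1$ if all nodes of $\partial T$ have type $A$, and $\chi(T)=0$ otherwise.

Let $|J|\le\gamma k$, and fix $\Gamma_2$. Suppose $J\subseteq J_1$. Each coordinate of a top tuple identifies the tuple of $\sigma$ from which it was copied. Hence there is a color-preserving embedding $f$ of $J\cup\partial J$ in $\Gamma_2$ with $\iota_1=\iota_2\circ f$. It preserves the types of base nodes, and it fixes $r$ if $r\in\partial J$.

On a component $T$ of $J$, the map $f$ is determined by the image of one base node. There are at most $k$ choices, and at most $d^2$ if $\chi(T)=0$. For given $f$ and $\iota_1$, the probability that $\iota_2\circ f=\iota_1$ on $\partial J$ is at most $\prod_{v\in\partial J}n^{-s(v)+o(1)}$. Thus

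$$m(J)Q(J)\le\prod_{T\text{ component of }J}z(T),\qquad z(T)=k^{\chi(T)}\,n^{-\omega(T)+o(1)|T|}. \tag{12}$$

A top node lies in at most $(ed^2)^j$ connected sets of size $j$. A set with $\chi=0$ contains one of at most $d^3$ specified top nodes. So the connected sets of size $j$ have total $z$-weight at most

$$n^{o(1)j}\max_{|T|=j}n^{2\delta\chi(T)-\omega(T)}. \tag{13}$$

If $j_0<|T|\le\gamma k$, expansion gives $\omega(T)\ge\varepsilon_0|T|-9d^2$. Hence $\omega(T)-2\delta\ge3+\varepsilon_0|T|/2$. By (13), these sets have total weight at most $n^{-3}$.

If $|T|\le j_0$, then $T\cup\partial T$ is a tree. Grow it from a node $v\in T$ with largest $\theta$. If the tree contains $r$, then $r$ is $v$ or a neighbor of $v$. Each later top node therefore brings $d-1$ new base nodes other than $r$, and increases $\omega$ by at least $(d-1)\mu-4\nu>0$. So $\omega(T)\ge\omega(\{v\})$, and (9) gives the following bounds.

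| Starting node $v$ | Lower bound for $\omega(T)$ | $\chi(T)$ |
|---|---|---|
| type $A$ | $d\mu-\nu>2+2\delta$ | $0$ or $1$ |
| type $B$, forward case | $d-1-4\nu>d/2\ge2$ | $0$ |
| type $B$, backward case | $1+(d-1)\mu-4\nu>1$ | $0$ |
| root, backward case | $d-8\nu>2$ | $0$ |

Let $Z$ be the total weight of all connected sets of size at most $\gamma k$. Let $Z^*=Z$ in the forward case, and let $Z^*$ be the weight of those containing $r$ in the backward case. The table and (13) give $Z=o(1)$ and $Z^*\le n^{-2-\varepsilon'}$ for some $\varepsilon'>0$.

By (12), the small sets contribute at most $Z^*e^Z$ to (11). Adding the large sets proves the proposition. □

### 4.5 Construction of the flow

Define a flow of range $k$ by

$$F(\sigma,\tau)=\sum_{u\in\sigma}(c_u+\beta)\operatorname{avg}\big[\,Y\,\mathbf 1\{\text{the placement leads to }\tau\}\,\big],$$

where the average is over forward placements at $u$ in $\sigma$. The functions $w_v$ with $v\ne r$ are bounded by $n^{O(1)}$, so $|F|\le n^{O(k)}$ on $\mathcal E$. The outflow is

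$$U(\sigma)=\sum_{u\in\sigma}(c_u+\beta)\bar Y_u .$$

To compute the inflow, consider a forward placement at $u$ in $\tau$ that leads to $\sigma$ and has nonzero weight $Y_{\rm f}$. The same template and map $\iota$ form a backward placement in $\sigma$, with some weight $Y_{\rm b}$. This correspondence is injective, and every backward placement of nonzero weight arises in this way. We have

$$\frac{\pi_\beta(\tau)}{\pi_\beta(\sigma)}=\frac{\prod_{v\in O}w(c_{\iota(v)})}{\prod_{v\in O'}w(c_{\iota(v)})}.$$

Compared with $O'$, the side $O$ has $(d-1)^2$ fewer nodes of type $A$ and $d(d-2)$ more of type $B$. Hence

$$\frac{\pi_\beta(\tau)}{\pi_\beta(\sigma)}(c_u+\beta)\,Y_{\rm f}=p_A^{-(d-1)^2}\,p_B^{d(d-2)}\,Y_{\rm b}.$$

The set $\tau\setminus\{u\}$ has $n_A-(d-1)^2$ costs in $A$ and $n_B+d(d-2)$ costs in $B$. The number of backward placements in $\sigma$, divided by the number of forward placements at $u$ in $\tau$, is therefore

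$$\frac{n_A!}{(n_A-(d-1)^2)!}\cdot\frac{n_B!}{(n_B+d(d-2))!}.$$

If $\sigma$ has no backward placement, then $V(\sigma)=0$ and we put $\kappa=0$. Otherwise the last two displays give $V(\sigma)=\kappa\bar Y$, where $\kappa$ depends on the costs only through $n_A,n_B$ and

$$0\le\kappa\le(n_A/p_A)^{(d-1)^2}(p_B/n_B)^{d(d-2)} .$$

Always $\kappa\le n^{O(1)}$. On $\mathcal R$ we have $\kappa=O(n)$, because $(d-1)^2-d(d-2)=1$.

The residual is thus

$$R(\sigma)=\sum_{u\in\sigma}(c_u+\beta)(1-\bar Y_u)+\kappa\bar Y .$$

Under the planted law, the numbers $c_u+\beta$ for $u\in\sigma$ are standard normal. By Proposition 4, the event $\mathcal R$ contributes $O(n\cdot n^{-1-\varepsilon/2})$ to $\mathbb E_\beta|R|$.

Off $\mathcal R$, the conditional means of $|\bar Y_u|$ and $|\bar Y|$ are still at most $1$. By Cauchy–Schwarz, the complement of $\mathcal R$ contributes at most $\exp(-n^{\mu-o(1)})$. Hence $\mathbb E_\beta|R|=O(n^{-\varepsilon/2})$.

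Proposition 3 now applies. For $b<2$ the range $k$ is constant, which proves Theorem 3(i). For $b\ge2$, choose the exponent in Section 4.3 strictly between $\delta_b$ and the exponent $\delta$ of part (ii). Then $n^{Ck}\le\exp(n^\delta)$ for large $n$, which proves (ii). The final cost is given by (5). This completes the proof of Theorem 3. □

## 5 Conclusions

For the MAP with normal costs and $d\ge7$, the abundance of local minima does not decide when annealing falls out of equilibrium. Deep local minima become abundant at level $\sqrt2$, yet annealing remains in equilibrium in polynomial time at every level below $2$. It slows down when local minima become typical under the Gibbs measure. Above level $2$, in the range (4), the necessary and sufficient time is $\exp(n^{\delta_b+o(1)})$.

These results have three limitations.

* The lower bound concerns schedules that stay in equilibrium. It does not bound the cost found by a run that leaves equilibrium.
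* The exponent $C$ in Theorem 3(i) is large, and the theorem is not a claim that annealing is the best heuristic. For normal costs, a greedy construction already attains the optimal level $\sqrt{2(d-1)}$.
* The planting argument needs $b^2<d-2$. We do not reach level $2$ for $d=4,5$, and we prove nothing for $d=3$.

We conjecture that polynomial time suffices below level $2$ for every $d\ge3$. For $d=3$ this would bring annealing arbitrarily close to the optimal level.

## References

- Achlioptas, D. and Coja-Oghlan, A. (2008) "Algorithmic barriers from phase transitions," *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, 793–802.
- Ding, J., Wu, Y., Xu, J., and Yang, D. (2023) "The planted matching problem: sharp threshold and infinite-order phase transition," *Probability Theory and Related Fields*, **187**, 1–71.
- Du, H., Huang, B., Mohanty, S., and Rajaraman, A. (2026) "Sampling from the Sherrington–Kirkpatrick model up to criticality," arXiv:2610.17717.
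- Greenhill, C., Janson, S., and Ruciński, A. (2010) "On the number of perfect matchings in random lifts," *Combinatorics, Probability and Computing*, **19**, 791–817; arXiv:0907.0958.
- Grundel, D. A., Krokhmal, P. A., Oliveira, C. A. S., and Pardalos, P. M. (2007) "On the number of local minima for the multidimensional assignment problem," *Journal of Combinatorial Optimization*, **13**, 1–18.
- Guo, W., Tao, M., and Chen, Y. (2025) "Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling," *International Conference on Learning Representations*.
- He, Y., Jiang, T., Lei, Z., Wang, S., and Zhang, C. (2026) "Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework," arXiv:2605.05877.
- Huang, B., Mohanty, S., Rajaraman, A., and Wu, D. X. (2024) "Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses," arXiv:2411.09075.
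- Jerrum, M. and Sinclair, A. (1989) "Approximating the permanent," *SIAM Journal on Computing*, **18**, 1149–1178.
- Kirkpatrick, S., Gelatt, C. D., and Vecchi, M. P. (1983) "Optimization by simulated annealing," *Science*, **220**, 671–680.
- Manthey, B. and van Rhijn, J. (2022) "Towards a lower bound for the average case runtime of simulated annealing on TSP," arXiv:2208.11444.
- Martin, O. C., Mézard, M., and Rivoire, O. (2005) "Random multi-index matching problems," arXiv:cond-mat/0507180.
- Villani, L. and Yang, D. (2026) "Planted matchings in random hypergraphs," arXiv:2612.05323.
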